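# Linear Attention on Hasse Diagrams: Optimal Scans for Lattice Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Guo describe attention masks by Hasse diagrams and leave open the extension of their framework to linear attention. We give such an extension and study its cost. For every lattice mask with $n$ nodes, we construct one ordering of the nodes under which any gated linear recurrence can be evaluated exactly with $4n^{3/2}$ compositions of state updates. The exponent is optimal. The cost is nearly linear for lattices of bounded in-degree, and subquadratic whenever any two nodes have boundedly many maximal common ancestors.

We then show that the size of the Hasse diagram does not determine the cost, even for lattices. There are lattices with $e$ covering edges on which every subtraction-free linear circuit needs $e^{1+1/400}$ gates. This remains true if the weights may be distorted by any fixed factor below $2$, whereas a factor of $2$ can be achieved with $O(e)$ gates. Thus the worst-case additive complexity of the zeta transform on lattices is $\Theta(n^{3/2})$, and it is not $O(e)$.

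## 1 Introduction

An attention mask specifies which tokens each position may read. Li and Guo [1] showed that the resulting information flow is a partial order on classes of positions, and they designed masks by merging the Hasse diagrams of training tasks. Their first open direction concerns linear attention, such as GDN [2] and KDA [3]. These layers are fast because a causal mask is a chain, along which one state can be carried. In a general diagram, passing states along edges counts a token once for every path, while scanning each context separately can take quadratic time.

For linear attention without gates, Choromanski et al. [4] reduced masking to multiplication by the mask matrix, and Anand et al. [5] studied structured masks through their VC dimension. For a partial order, this multiplication is the *zeta transform*. Find et al. [6] gave examples in which $O(n)$ edges describe the reachability relation but $\Omega(n^{3/2}/\log^2 n)$ additions are needed. Their examples are not lattices.

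Lattices are the masks in which the context shared by two nodes is always the context of a single node. For a lattice with $n$ elements and $e$ covering edges, Kennes [7] proved that $e$ additions are necessary. Björklund et al. [8] gave circuits of size $O(nj)$, where $j$ is the number of join-irreducible elements. Kaski, Kohonen and Westerbäck [9] attained $e$ operations on semimodular lattices and, more generally, on ER-labelable posets. Perles and Weinstein [10] recently went below $e$ on subspace lattices by using more than additions.

Two basic questions remain. How expensive can a lattice be? The bound $O(nj)$ may be quadratic, and the best general bound we know of is Lupanov's $O(n^2/\log n)$ for arbitrary Boolean matrices [11]. And do $O(e)$ additions always suffice? We know of no earlier lower bound for a lattice that is superlinear in $e$. Gated attention adds a further difficulty, because its updates do not commute.

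This paper answers both questions. The worst-case cost is $\Theta(n^{3/2})$, with or without commutativity (Theorems 3.2 and 4.1). The cost can also exceed $e$ by a polynomial factor (Theorem 4.6). The lower bounds are unconditional within their circuit models, which do not allow subtraction.

The upper bounds adapt decompositions that Munro, Sandlund and Sinnamon [12] introduced for lattice data structures. The lower bounds build on the rectangle method of Nechiporuk, Mehlhorn and Pippenger [13–15], and compare densities on rectangles in the manner of Razborov [16]. The lattice of Section 4.4 is new. It was suggested by partially commutative words [17] and uses random polynomials as in [18].

## 2 Characterization

This section defines linear attention on a Hasse diagram, fixes the cost models, and describes the structure of cheap circuits.

Throughout, $P$ is a finite poset with $n$ nodes and $e$ covering edges. As in [1], a node is a class of mutually visible positions. The *context* of $y$ is ${\downarrow}y=\{x:x\le y\}$. Logarithms have base $2$.

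### 2.1 Linear Attention under a Partial Order

In a linear attention layer, each token produces an affine update $S\mapsto AS+B$ of a matrix state. Without gates, $A=I$. GDN uses $A=\alpha(I-\beta kk^\top)$, and KDA uses $A=(I-\beta kk^\top)\operatorname{Diag}(\alpha)$. In both, $B=\beta kv^\top$.

Write $gg'$ for the update "first $g$, then $g'$". This product is associative and costs $O(d^3)$ arithmetic operations on $d\times d$ states. Updates need not commute or be invertible. Let $g_x$ be the product of the updates of the tokens in node $x$, taken in a fixed order.

**Definition 2.1 (Masked Scan).** A *scan order* is a linear extension of $P$. The *word* of a set $C\subseteq P$ is $\prod_{x\in C}g_x$, with its factors in scan order. In a masked scan, each position in node $y$ reads the state obtained by applying the word of ${\downarrow}y$ to the zero state.

**Lemma 2.2 (Consistency).** Consider a network of masked scans and position-wise operations, and let $Q\subseteq P$ be closed downward. At every depth, the outputs on $Q$ equal those obtained by running the network on $Q$ alone, with the induced scan order.

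*Proof.* A node of $Q$ has the same ordered context in $P$ and in $Q$. The claim follows by induction on the layers. ∎

Information therefore flows only along the partial order, and every subtask is reproduced exactly inside a merged task.

### 2.2 Cost Models

**Definition 2.3 (Scan Circuit).** A *scan circuit* has the formal letters $g_x$ as inputs. Each gate concatenates two earlier words, and the word of every context must be computed. Let $\operatorname{scan}(P)$ be the least number of gates, over all scan orders and all circuits.

Such a circuit evaluates the masked scan for every choice of updates.

**Definition 2.4 (Nonnegative Circuit).** A *nonnegative circuit* has real inputs $f(x)$ and gates $\lambda g_1+\mu g_2$, with constants $\lambda,\mu\ge0$. For $\rho\ge1$, let $\operatorname{add}_\rho(P)$ be the least number of gates needed to output linear forms $\sum_x Z_{y,x}f(x)$, one for each $y$, such that
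$$Z_{y,x}\in[1,\rho]\ \text{ if }x\le y,\qquad Z_{y,x}=0\ \text{ otherwise}.$$

The case $\rho=1$ is the zeta transform. Replacing concatenation by addition gives
$$\operatorname{add}_\rho(P)\le\operatorname{add}_1(P)\le\operatorname{scan}(P).\tag{1}$$

### 2.3 Overlap of Contexts

**Definition 2.5 (Overlap).** The *overlap* of $P$ is the largest number of maximal elements in a set ${\downarrow}y\cap{\downarrow}y'$.

Overlap $1$ means that every nonempty intersection of two contexts is a context. Equivalently, adjoining a bottom and a top makes $P$ a lattice. We call such a mask a *lattice mask*.

**Lemma 2.6 (Restriction).** Let $Q\subseteq P$ be closed downward or closed upward. Its overlap is at most that of $P$, and its covering edges are covering edges of $P$.

*Proof.* If $Q$ is closed downward, contexts are unchanged. If it is closed upward, then for any set $C$, a maximal element of $C\cap Q$ is maximal in $C$. In both cases, $Q$ contains every node lying between two of its nodes. ∎

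### 2.4 Rectangles in Nonnegative Circuits

A *rectangle* is a set of rows times a set of columns.

**Lemma 2.7 (Rectangle Decomposition).** Suppose a nonnegative circuit with $m$ gates computes a matrix $Z$ with $N$ rows, and let $K\ge2$ be an integer. Then $Z=Z'+Z''$, where:

1. $Z'$ is a nonnegative combination of indicators of rectangles with at least $K$ rows and at least $K$ columns;
2. $Z''$ is nonnegative and has at most $2K^2m+KN$ nonzero entries.

*Proof.* Call a vector *flat* if it is a nonnegative combination of indicators of sets of size at least $K$. For a nonnegative vector $u$, let $c$ be its $K$-th largest entry, or $0$ if it has fewer than $K$ entries. Put
$$u^\flat=\min(u,c)=\int_0^c\mathbf 1[u>\lambda]\,d\lambda,\qquad u^\sharp=u-u^\flat.$$
Then $u^\flat$ is flat, and $u^\sharp\ge0$ has fewer than $K$ nonzero entries.

Assign a remainder vector $R_g$ to each input and gate. For an input, it is the input's coefficient vector. For $g=\lambda g_1+\mu g_2$, set
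$$u=\lambda R_{g_1}+\mu R_{g_2},\qquad R_g=u^\sharp,\qquad F_g=u^\flat.$$
Each $R_g$ has fewer than $K$ nonzero entries, so each $F_g$ has fewer than $2K$.

By induction, the coefficient vector of $g$ is $R_g$ plus a nonnegative combination of the vectors $F_h$. Collecting the outputs gives
$$Z=R+\sum_h c_hF_h^\top,$$
where the columns $c_h$ are nonnegative and $R\ge0$ has at most $KN$ nonzero entries. Take $Z'=\sum_h c_h^\flat F_h^\top$. Each of the $m$ remaining terms $c_h^\sharp F_h^\top$ has at most $2K^2$ nonzero entries. ∎

## 3 Construction

We build the scan order and the circuit together, by repeatedly placing one context ahead of all remaining nodes.

### 3.1 Splitting at a Node

**Lemma 3.1 (Splitting).** Let $Q={\downarrow}h$ and $P'=P\setminus Q$, each with a scan order. Suppose we have a scan circuit for $P'$ and have computed the words of all nonempty *traces* ${\downarrow}y\cap Q$, for $y\in P$. Then $|P'|$ further gates give a scan circuit for $P$. In particular, if $P$ has overlap $1$, then
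$$\operatorname{scan}(P)\le\operatorname{scan}(Q)+\operatorname{scan}(P')+|P'|.\tag{2}$$

*Proof.* Put $Q$ before $P'$. This is a linear extension because $Q$ is closed downward. For $y\in Q$, the context is a trace. For $y\in P'$, its word is the word of its trace followed by the word of its context in $P'$, which takes at most one gate. With overlap $1$, every nonempty trace is a context in $Q$. ∎

### 3.2 Masks of Bounded Overlap

**Theorem 3.2 (Subquadratic Scan).** If $P$ has overlap at most $r$, then
$$\operatorname{scan}(P)\le(r+3)\,n^{2-1/(2r)}.$$
In particular, every lattice mask satisfies $\operatorname{scan}(P)\le4n^{3/2}$. The order and the circuit can be found in polynomial time, and the circuit can be given depth $O(\log n)$.

*Proof.* Put $b=n^{1/(2r)}$ and start with $R=P$. While some node of $R$ has more than $b$ nodes in its context in $R$, choose a minimal such node $h$ and remove the *block* $Q={\downarrow}h\cap R$.

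The set $R$ stays closed upward, so its overlap is at most $r$. At most $n/b$ blocks are removed. Applying Lemma 3.1 at each removal costs at most $n^2/b$ gates in total. In the final set $R$, all contexts have size at most $b$, and computing their words separately costs at most $nb$ gates.

It remains to compute the traces on a block $Q$ of size $B$. The word of $Q$ itself costs fewer than $B$ gates. Every other nonempty trace is a union of at most $r$ contexts, within $Q$, of nodes strictly below $h$. By minimality of $h$, such a trace has at most $rb$ nodes. The number of these traces is at most
$$\min(n,B^r)\le nB/b^2.$$
Indeed, if $B\ge b^2$ then $n\le nB/b^2$. Otherwise $B^r\le Bb^{2r-2}=nB/b^2$.

Computing each distinct trace once therefore costs at most $B+rnB/b$ gates. The blocks are disjoint and $b^2\le n$, so the whole circuit has at most
$$\frac{n^2}{b}+nb+n+\frac{rn^2}{b}\le(r+3)\frac{n^2}{b}$$
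gates.

Every step takes polynomial time. Each output is a product of pieces, one from each block or from the final set, and each piece is a product of inputs. Balanced bracketing of these products gives logarithmic depth with the same gate bound. ∎

### 3.3 Lattice Masks of Bounded Degree

**Theorem 3.3 (Nearly Linear Scan).** Suppose $P$ has overlap $1$, has at most $\Delta$ maximal nodes, and each node covers at most $\Delta$ nodes. Then
$$\operatorname{scan}(P)\le\frac{3\Delta}{\log(3\Delta)}\,n\log n.$$

*Proof.* We use induction on $n$. For $n=1$, no gate is needed. For $n\ge2$, we first find a node $h$ with
$$\frac{n}{3\Delta}\le|{\downarrow}h|\le\frac n2.$$
If every context has size at most $n/2$, take a maximal node with the largest context. That context has at least $n/\Delta$ nodes.

Otherwise, let $y$ be minimal with $|{\downarrow}y|>n/2$. The contexts of the nodes covered by $y$ each have size at most $n/2$. Together they contain $|{\downarrow}y|-1\ge\lfloor n/2\rfloor\ge n/3$ nodes, so one of them is suitable.

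Both ${\downarrow}h$ and its complement satisfy the hypotheses. This follows from Lemma 2.6 and the fact that a maximal node of the complement is maximal in $P$. Put $p=|{\downarrow}h|/n$ and $C=3\Delta/\log(3\Delta)$. With $H$ the binary entropy function, (2) gives
$$\operatorname{scan}(P)\le Cn\log n-CnH(p)+n.$$
Since $H(p)\ge H(1/(3\Delta))\ge1/C$, the induction closes. ∎

### 3.4 Zeta and Möbius Transforms

**Corollary 3.4 (Transforms on Arbitrary Lattices).** On every $n$-element lattice, the zeta transform takes $O(n^{3/2})$ additions. Its inverse, the Möbius transform, takes $O(n^{3/2})$ subtractions.

*Proof.* The first claim is Theorem 3.2 with addition as the product.

For the second, process the same blocks in order, maintaining the zeta transform $F$ of $f$ on the current set $R$. On a block $Q$, recover $f$ in scan order from
$$f(x)=F(x)-\sum_{x'\in Q,\ x'<x}f(x').$$
This costs at most $|Q|(b+1)$ subtractions. For each $y\in R\setminus Q$ with a nonempty trace, let $x$ be the greatest element of that trace and replace $F(y)$ by $F(y)-F(x)$. This gives the transform on $R\setminus Q$. Invert directly on the final set. With $b=\sqrt n$, the total is $O(nb+n^2/b)=O(n^{3/2})$. ∎

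## 4 Case Studies

We begin with the masks of [1] and then construct three masks that mark the limits of Section 3. Notation is local to each subsection. Every poset below is a minimal merged task in the sense of [1]: give each node its own token, and take the contexts of the maximal nodes as the tasks.

### 4.1 Causal, Block Two-Stream and Butterfly Masks

The causal and Block Two-Stream diagrams are rooted trees. Each context extends the context of its parent by one node, so $e$ gates suffice.

The Butterfly diagram has overlap at most $2$. Order its forward chain first, its backward chain second, and its prediction nodes last. A prediction word consists of a forward word, a backward word and the node's own letter. Again $e$ gates suffice.

All three designs therefore extend to gated linear attention at linear cost.

### 4.2 Projective Plane Mask

The following is Nechiporuk's argument [13], applied to scans.

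**Theorem 4.1 (Optimality of the Exponent).** The maximum of $\operatorname{scan}(P)$ over lattice masks with $n$ nodes is $\Theta(n^{3/2})$. The same holds for the number of additions needed for their zeta transforms.

*Proof.* Take the points and lines of a projective plane of prime order $q$, ordered by incidence. Two lines share one point, so the overlap is $1$.

Unfold the circuit for one line into a tree. Each of its $q+1$ points occurs exactly once, so $q$ gates have a point in each of their two arguments. These gates compute different sets of inputs and are therefore distinct. Each contains two points, and so cannot serve another line.

At least $q(q^2+q+1)$ gates are thus needed on $2(q^2+q+1)$ nodes. The argument does not use the order of the factors. Bertrand's postulate and padding with isolated nodes give every large $n$, and Theorem 3.2 gives the upper bound. ∎

### 4.3 Subset Mask

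The freedom to choose the scan order is essential.

**Theorem 4.2 (Prescribed Orders).** There are lattice masks with a scan order under which every scan circuit has $\Omega(n^2/\log n)$ gates.

*Proof.* Put $N=\lceil2^d/d\rceil$. Take minimal nodes $(i,j)\in[N]\times[d]$ and one node for each nonempty $A\subseteq[d]$. Order the subsets by inclusion, and put $(i,j)<A$ when $j\in A$. The overlap is $1$ and $n=\Theta(2^d)$. Scan the pairs lexicographically, followed by the subsets in order of size. Call $i$ the *round* of $(i,j)$.

A gate used for $A$ computes a contiguous part of the word of ${\downarrow}A$. If that part meets three rounds, it contains all letters of this word from an intermediate round. These letters determine $A$, so the gate serves no other subset.

In the tree for $A$, there are at least $N/2$ maximal subtrees meeting at most two rounds. Hence at least $N/2-1$ gates meet three or more rounds. The circuit has at least $(2^d-1)(N/2-1)$ gates. ∎

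### 4.4 Twisted Product Mask

We now construct a lattice whose cost is polynomially larger than its Hasse diagram. A source reaches a sink by two kinds of step, taken in either order. The two orders lead to the same sink exactly when a certain polynomial vanishes. Passing sums along edges counts these pairs twice, and we show that correcting the count is expensive.

Fix $\rho\in[1,2)$ and choose $\delta\in(0,1)$ with
$$\rho\,\frac{1+\delta}{1-\delta}<2.\tag{3}$$
Let $q$ be a sufficiently large prime, and put
$$T=\mathbb F_q^6,\qquad k=q^6,\qquad K=\lceil q^{8/3}\log^2q\rceil.$$

#### 4.4.1 Choice of the Polynomials

**Lemma 4.3 (Evenly Spread Zeros).** There are polynomials $p_1,\dots,p_k$ on $T$, of degree at most $3$, such that $\Gamma=\{(s,t):p_s(t)=0\}$ satisfies:

1. $|\Gamma|\le(1+\delta)k^2/q$;
2. $|\Gamma\cap(U\times V)|\ge(1-\delta)|U||V|/q$ for all $U\subseteq[k]$ and $V\subseteq T$ of size at least $K$.

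*Proof.* Choose the polynomials independently and uniformly. Given four distinct points, some product of three affine functions vanishes at any chosen three and not at the fourth. The values of each $p_s$ are therefore uniform and four-wise independent.

Put $K_0=\lceil q^{8/3}\rceil$ and fix $V$ of size $K_0$. The number $X_s$ of zeros of $p_s$ in $V$ has mean $\mu=K_0/q$, and
$$\mathbb E(X_s-\mu)^4\le\mu+3\mu^2\le4\mu^2.$$
Call $s$ *bad for $V$* if $X_s<(1-\delta/2)\mu$. This has probability at most $\varepsilon=64\delta^{-4}\mu^{-2}$, and $k\varepsilon\le64\delta^{-4}K_0$.

Let $J=\lceil7K_0\log q\rceil$. For large $q$, the probability that at least $J$ indices are bad for $V$ is at most
$$\binom kJ\varepsilon^J\le(3k\varepsilon/J)^J\le2^{-J}.$$
There are at most $2^{6K_0\log q}$ choices of $V$. With probability $1-o(1)$, each has fewer than $J$ bad indices.

On that event, since $J\le\delta K/2$, every $U$ of size at least $K$ satisfies
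$$|\Gamma\cap(U\times V)|\ge(1-\delta/2)^2|U||V|/q\ge(1-\delta)|U||V|/q.$$
Averaging over subsets of size $K_0$ extends this to all larger $V$.

Finally, Markov's inequality gives property 1 with probability at least $\delta/(1+\delta)$. Both properties therefore hold for some choice. ∎

#### 4.4.2 Definition of the Mask

Let $W$ be the dual of the space of polynomials of degree at most $4$ on $T$. Its dimension is $\binom{10}{4}=210$. Let $\psi(t)\in W$ be evaluation at $t$.

Write $X_1,\dots,X_6$ for the coordinate functions on $T$. For $s\in[k]$, define the linear map $\pi_s:W\to\mathbb F_q^7$ by
$$\pi_s(\beta)=\big(\beta(p_s),\beta(X_1p_s),\dots,\beta(X_6p_s)\big).$$
Thus
$$\pi_s(\psi(t))=p_s(t)\,(1,t).\tag{4}$$

Identify $[k]\times\mathbb F_q^7$ with the field $E$ of order $q^{13}$, by any bijection. For $\xi\in E$ and $\beta\in W$, put
$$\theta(\xi)=(\xi,\xi^2)\in E^2,\qquad \Xi(\beta)=\{(s,\pi_s(\beta)):s\in[k]\}\subseteq E.$$

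Let $G=W\times E^2$, so that $|G|=q^{236}$. The poset $P$ consists of four copies of $G$: the sources $A$, two sets of middle nodes $M_1$ and $M_2$, and the sinks $B$. Its covering edges are:

- $(\beta,z)\to(\beta,z+\theta(\xi))$ for $\xi\in\Xi(\beta)$, from $A$ to $M_1$ and from $M_2$ to $B$;
- $(\beta,z)\to(\beta+\psi(t),z)$ for $t\in T$, from $A$ to $M_2$ and from $M_1$ to $B$.

A source $(\beta,z)$ lies below a sink $(\gamma,w)$ exactly when
$$\gamma-\beta=\psi(t),\qquad w-z=\theta(\xi)\qquad\text{for some }t\in T,\ \ \xi\in\Xi(\beta)\cup\Xi(\gamma).\tag{5}$$
The maps $\psi$ and $\theta$ are injective, so $t$ and $\xi$ are unique. Let $s$ be the first coordinate of $\xi$, and call $(s,t)$ the *label* of the pair.

There is a path through $(\beta,w)\in M_1$ if $\xi\in\Xi(\beta)$, and a path through $(\gamma,z)\in M_2$ if $\xi\in\Xi(\gamma)$. There are no other paths. Call the pair *double* if both exist. This happens exactly when $\pi_s(\beta)=\pi_s(\gamma)$. By (4),
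$$\text{a comparable source–sink pair is double}\iff\text{its label lies in }\Gamma.\tag{6}$$

#### 4.4.3 Lattice Structure of the Hasse Diagram

Call a map $\varphi$ into an abelian group *Sidon* if $\varphi(a)+\varphi(b)=\varphi(c)+\varphi(d)$ implies $\{a,b\}=\{c,d\}$ as multisets.

**Lemma 4.4 (Rigidity of the Steps).** The maps $\psi$ and $\theta$ are Sidon. Moreover, for $t_1\ne t_2$ and $\sigma\in\{1,-1\}$,
$$\Xi(\beta+\sigma\psi(t_1))\cap\Xi(\beta+\sigma\psi(t_2))\subseteq\Xi(\beta).\tag{7}$$

*Proof.* Evaluations at up to four distinct points are linearly independent, by the interpolation used in Lemma 4.3. Since $q$ is odd, $\psi$ is Sidon. In odd characteristic, the sum and the sum of squares of two field elements determine their product, and hence the unordered pair. So $\theta$ is Sidon.

Suppose an element with first coordinate $s$ lies in the intersection in (7). By (4),
$$p_s(t_1)(1,t_1)=p_s(t_2)(1,t_2).$$
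The first coordinates give $p_s(t_1)=p_s(t_2)$. This value is zero because $t_1\ne t_2$. The element is therefore $(s,\pi_s(\beta))$. ∎

**Lemma 4.5 (Lattice Property).** The poset $P$ has overlap $1$.

*Proof.* **(1) Two middle nodes share at most one source and at most one sink.**

Two distinct sources below a node of $M_1$ agree in their first coordinate. Two distinct sources below a node of $M_2$ agree in their second coordinate. They cannot agree in both, so they determine the type of any common middle node.

In the other coordinate, their difference is a nonzero difference of two values of $\theta$ or of $\psi$. The Sidon property determines both values, and hence the middle node. The same argument applies to sinks, with $M_1$ and $M_2$ exchanged.

**(2) If two distinct sources lie below two distinct sinks, some middle node lies above both sources and below both sinks.**

Write the sources as $(\beta_i,z_i)$ and the sinks as $(\gamma_j,w_j)$, for $i,j\in\{1,2\}$. Let $t_{ij}$ and $\xi_{ij}$ be given by (5). Then
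$$\psi(t_{11})+\psi(t_{22})=\psi(t_{12})+\psi(t_{21}).$$
The Sidon property gives $\beta_1=\beta_2$ or $\gamma_1=\gamma_2$. Applied to $\theta$, it gives $z_1=z_2$ or $w_1=w_2$. Since the sources are distinct and the sinks are distinct, only two cases remain.

*Case $\beta_1=\beta_2=\beta$ and $w_1=w_2=w$.* Here $\gamma_1\ne\gamma_2$, and $\xi_{ij}=\xi_i$ does not depend on $j$. If $\xi_i\notin\Xi(\beta)$, then (5) puts $\xi_i$ in $\Xi(\gamma_1)\cap\Xi(\gamma_2)$, contradicting (7). Hence both $\xi_i$ lie in $\Xi(\beta)$, and $(\beta,w)\in M_1$ is the required node.

*Case $\gamma_1=\gamma_2=\gamma$ and $z_1=z_2=z$.* Here $\beta_1\ne\beta_2$, and $\xi_{ij}=\xi_j$ does not depend on $i$. By (5) and (7) with $\sigma=-1$, both $\xi_j$ lie in $\Xi(\gamma)$. The required node is $(\gamma,z)\in M_2$.

**(3) Conclusion.**

Suppose ${\downarrow}y_1\cap{\downarrow}y_2$ has distinct maximal elements $x_1$ and $x_2$. Then $x_1,x_2$ are incomparable, $y_1,y_2$ are incomparable, and $x_i<y_j$ for all $i,j$. If none of the four is a middle node, step (2) contradicts maximality.

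Suppose $x_1$ is a middle node. Then $y_1,y_2$ are sinks, and by step (1), $x_2$ is a source. Choose a source $a<x_1$. It differs from $x_2$, so step (2) gives a middle node above $a,x_2$ and below $y_1,y_2$. By step (1), that node is $x_1$. Thus $x_2<x_1$, a contradiction.

The same argument covers $x_2$. If some $y_j$ is a middle node, apply it with the order reversed. ∎

#### 4.4.4 Cost of the Mask

Let $\widehat P$ be the lattice obtained by adjoining a bottom and a top to $P$. Its longest chains have four edges, and its Hasse diagram has
$$e=4k|G|+2|G|=\Theta(q^{242})$$
edges.

**Theorem 4.6 (Superlinear Cost on Lattices).** For every $\rho\in[1,2)$ and all sufficiently large primes $q$, the lattice $\widehat P$ satisfies
$$\operatorname{scan}(\widehat P)\ge\operatorname{add}_\rho(\widehat P)\ge e^{1+1/400},\qquad\text{whereas}\qquad\operatorname{add}_2(\widehat P)=O(e).$$

*Proof.* **Upper bound.** On $P$, let every node add its own input to the outputs of the nodes it covers. Comparable nodes are joined by one or two paths, so all nonzero coefficients lie in $\{1,2\}$. Then add the bottom input to every output, and compute the top output directly. This takes $O(e)$ gates.

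**Lower bound.** Take a circuit with $m$ gates as in Definition 2.4. Set all inputs outside $A$ to zero and keep only the outputs in $B$. Call the resulting matrix $Z$, and decompose it as $Z'+Z''$ by Lemma 2.7. Write $\Sigma(\cdot)$ for the sum of all entries.

There are $2k^2|G|$ source–sink paths. By (6), exactly $|\Gamma||G|$ pairs are double. Every comparable pair has coefficient at least $1$, so Lemma 4.3 gives
$$\Sigma(Z)\ge2k^2|G|-|\Gamma||G|\ge\Big(2-\frac{1+\delta}{q}\Big)k^2|G|.\tag{8}$$

Consider a rectangle that occurs in $Z'$ with a positive coefficient. All its pairs are comparable, because $Z'\le Z$. The join of its sources therefore lies below all its sinks. Both sides have at least two elements, so this join is a middle node.

For a node of $M_1$, the sources below it are indexed by $s\in[k]$ and the sinks above it by $t\in T$, and the corresponding pair has label $(s,t)$. For a node of $M_2$, the roles of the two indices are exchanged. By (6) and Lemma 4.3, at least a fraction $(1-\delta)/q$ of the pairs in the rectangle are double.

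Summing over the rectangles with their coefficients gives
$$\frac{1-\delta}{q}\,\Sigma(Z')\le\sum_{(a,b)\text{ double}}Z_{b,a}\le\rho\,|\Gamma||G|\le\rho\,\frac{1+\delta}{q}\,k^2|G|.\tag{9}$$
By (3), (8) and (9), there is a constant $c>0$, independent of $q$, such that for large $q$,
$$\Sigma(Z'')\ge c\,k^2|G|.$$

The entries of $Z''$ are at most $2$, so Lemma 2.7 yields
$$2\,(2K^2m+K|G|)\ge c\,k^2|G|.$$
Since $K=o(k^2)$,
$$m=\Omega\!\left(\frac{k^2|G|}{K^2}\right)=\Omega\!\left(\frac{q^{242+2/3}}{\log^4q}\right)=\Omega\!\left(\frac{e^{1+1/363}}{\log^4e}\right).$$
This exceeds $e^{1+1/400}$ for large $q$. The bound for scans follows from (1). ∎

The lower bound uses only sources and sinks, so it also holds for $P$. Every node of $P$ covers at most $2k$ nodes, and $\log|P|=O(\log k)$. Hence the hypothesis on the number of maximal nodes cannot be removed from Theorem 3.3.

### 4.5 Section Summary

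The three masks of [1] can be scanned at one gate per edge. Projective planes show that the exponent $3/2$ is optimal, and the subset mask shows that it requires a suitable scan order. The twisted product shows that a constant number of gates per edge does not suffice for all lattices, even for ungated attention with approximate weights.

## 5 Conclusion

We extended the Hasse diagram framework to gated linear attention and determined its worst-case cost on lattice masks. Every such mask has a scan order that admits exact evaluation with $O(n^{3/2})$ compositions, and this is optimal. The Hasse diagram describes which information reaches a node, but delivering that information exactly once can cost polynomially more than the size of the diagram.

The lower bounds concern circuits that compose updates or form nonnegative linear combinations. They do not rule out faster algorithms that use cancellation. The following questions remain open:

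1. What is the worst-case exponent for lattices in terms of $e$? Theorems 3.2 and 4.6 place it between $1+1/400$ and $3/2$.
2. Does every fixed overlap $r$ admit $O_r(n^{3/2})$ gates? We have proved Theorem 3.2 optimal only for $r=1$.

## References

[1] C. Li and H. Guo. Hasse diagrams for attention: A partial order framework for designing Transformer masks. arXiv:2606.09951, 2026.

[2] S. Yang, J. Kautz and A. Hatamizadeh. Gated delta networks: Improving Mamba2 with delta rule. ICLR, 2025.

[3] Kimi Team. Kimi Linear: An expressive, efficient attention architecture. arXiv:2510.26692, 2025.

[4] K. Choromanski et al. From block-Toeplitz matrices to differential equations on graphs: Towards a general theory for scalable masked Transformers. ICML, 2022.

[5] E. Anand, A. Ateyeh, A. Wang and M. Soljačić. SMat-Attention: Structured long-context sequence modeling. arXiv:2609.36062, 2026.

[6] M. Find, M. Göös, M. Järvisalo, P. Kaski, M. Koivisto and J. H. Korhonen. Separating OR, SUM, and XOR circuits. *Journal of Computer and System Sciences*, 2016.

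[7] R. Kennes. Computational aspects of the Möbius transformation of graphs. *IEEE Transactions on Systems, Man, and Cybernetics*, 1992.

[8] A. Björklund, T. Husfeldt, P. Kaski, M. Koivisto, J. Nederlof and P. Parviainen. Fast zeta transforms for lattices with few irreducibles. SODA, 2012.

[9] P. Kaski, J. Kohonen and T. Westerbäck. Fast Möbius inversion in semimodular lattices and ER-labelable posets. *Electronic Journal of Combinatorics*, 2016.

[10] S. A. Perles and O. Weinstein. A fast algorithm for subspace convolution. arXiv:2611.13134, 2026.

[11] O. B. Lupanov. On rectifier and switching-and-rectifier schemes. *Doklady Akademii Nauk SSSR*, 1956.

[12] J. I. Munro, B. Sandlund and C. Sinnamon. Space-efficient data structures for lattices. SWAT, 2020.

[13] E. I. Nechiporuk. On a Boolean matrix. *Problemy Kibernetiki*, 1969.

[14] K. Mehlhorn. Some remarks on Boolean sums. *Acta Informatica*, 1979.

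[15] N. Pippenger. On another Boolean matrix. *Theoretical Computer Science*, 1980.

[16] A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 1992.

[17] P. Cartier and D. Foata. *Problèmes combinatoires de commutation et réarrangements*. Springer, 1969.

[18] B. Bukh. Random algebraic construction of extremal graphs. *Bulletin of the London Mathematical Society*, 2015.
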